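\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prob}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Khinchine inequality for random signs under overlapping balance conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Place independent signs, with arbitrary biases, on the edges of a graph, and condition on the net flow at every vertex. We prove that a centered sum of these signs with coefficient vector $a$ obeys Hoeffding's inequality with its classical constant, after a shift by $C\sqrt D\,\|a\|_2$. For a simple graph $D=\sum_u 1/(1+\sigma_u^2)$, where $\sigma_u^2$ is the sum of the conditional variances of the signs at the vertex $u$. No expansion is assumed, and the shift has the optimal order as a function of $D$. In particular, for a uniformly random Eulerian orientation of a simple graph with $n$ vertices and minimal degree $d$, the Khinchine constant for $p\ge2$ is at most $\sqrt p+C\sqrt{n/d}$. We also obtain Bernstein and Kahane type inequalities, and an application to random $0/1$ matrices with prescribed margins and prescribed zeros.

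\medskip
\noindent 2020 Classification: 60E15, 46B09, 05C80

\noindent Keywords: Khinchine inequality, Hoeffding inequality, Eulerian orientation, stable polynomial, effective resistance, maximum entropy.
\end{abstract}

\section{Introduction}

For independent Rademacher variables $\eps_1,\dots,\eps_N$, a vector $a\in\R^N$ and $p\ge2$, the Khinchine inequality reads
\begin{equation}\label{khin}
 \Big(\EE\Big|\sum_{i=1}^N a_i\eps_i\Big|^p\Big)^{1/p}\le\sqrt p\,\|a\|_2 .
\end{equation}
Spektor \cite{Sp} showed that (\ref{khin}) survives, with $\sqrt{2p}$ in place of $\sqrt p$, when the signs are conditioned to have sum zero. This improved an estimate that O'Rourke \cite{OR} had used for random matrices with balanced rows. Best constants under one such condition are studied in \cite{HS,IX}.

One balance condition, or several conditions on disjoint sets of signs, leaves the signs negatively associated \cite{JP}. This property is lost once the conditions overlap, as they do when both the rows and the columns of a matrix are balanced, or under the ice rule of statistical mechanics. In both examples the conditions are the vertices of a graph and the signs are its edges.

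Earlier results on such models are of two kinds. Some hold for every pattern of overlaps, but see only very large deviations. An example is Barvinok's theorem \cite{Ba} that a random $0/1$ matrix with prescribed margins and prescribed zeros is close to the maximum entropy matrix. It rests on a lower bound for the probability of the conditioning event, which loses a term of order $n\log n$ in the exponent when there are $n$ conditions. Finer results need a special graph. The asymptotic formulas in \cite{IIM,IMZ} assume large degrees and strong expansion, those in \cite{BH} concern complete and complete bipartite graphs with tame margins (see also \cite{LM}), and the Bennett type inequality of Tikhomirov and Youssef \cite{TY} concerns matrices with nearly equal margins. Our aim is to find the price of the conditioning on an arbitrary graph.

Let $G=(V,E)$ be a finite graph without loops, with $n$ vertices and at most $\mu\ge1$ edges between any two vertices. Give each edge a reference direction. Let $\eps_e$, $e\in E$, be independent signs with $0<\PP(\eps_e=1)<1$. We impose the conditions
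\begin{equation}\label{cond}
 S_u:=\sum_{e\text{ enters }u}\eps_e-\sum_{e\text{ leaves }u}\eps_e=m_u,\qquad u\in V,
\end{equation}
where the $m_u$ are any integers for which (\ref{cond}) can be satisfied. We write $\PP_S$, $\EE_S$ and $\Var_S$ for probability, expectation and variance given (\ref{cond}). Put
\begin{equation}\label{defD}
 \sigma_u^2=\sum_{e\ni u}\Var_S(\eps_e),\qquad D=\sum_{u\in V}\frac{\mu}{\mu+\sigma_u^2}.
\end{equation}
Since $\sigma_u^2\le\mu(n-1)$, we have $1\le D\le n$. Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and absolute, and may change from line to line.

The main result is the following.

\begin{theorem}\label{main}
Let $a\in\R^E\setminus\{0\}$ and $F=\sum_e a_e(\eps_e-\EE_S\eps_e)$. Then for all $t>0$ and $p\ge2$,
\begin{gather}
 \PP_S\big(|F|>(t+C\sqrt D)\|a\|_2\big)\le e^{-t^2/2},\label{hoef}\\
 \big(\EE_S|F|^p\big)^{1/p}\le\big(\sqrt p+C\sqrt D\big)\|a\|_2.\label{mom}
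\end{gather}
Moreover, with $\Sigma^2=\sum_e a_e^2\Var_S(\eps_e)$,
\begin{equation}\label{bern}
 \PP_S\big(F>t+C\sqrt D\,\Sigma+CD\|a\|_\infty\big)\le\exp\Big(-\frac{t^2}{2\Sigma^2+4t\|a\|_\infty}\Big).
\end{equation}
\end{theorem}

Think of $\eps_e=1$ as keeping the reference direction of $e$, and of $\eps_e=-1$ as reversing it. For unbiased signs and $m_u=0$ we get a uniformly random Eulerian orientation. Then $\EE_S\eps_e=0$ by symmetry, so $\sigma_u^2$ is the degree of $u$.

\begin{corollary}\label{euler}
Let $\eps$ be a uniformly random Eulerian orientation of a simple graph with even degrees $d_u$. Then for $a\in\R^E$ and $p\ge2$,
$$
 \Big(\EE_S\Big|\sum_e a_e\eps_e\Big|^p\Big)^{1/p}\le\bigg(\sqrt p+C\Big(\sum_u\frac1{1+d_u}\Big)^{1/2}\bigg)\|a\|_2 .
$$
\end{corollary}

Thus, if all degrees are at least a fixed proportion of $n$, the $n$ conditions together cost only an additive constant in (\ref{khin}), however poorly the graph is connected. For every even $d\ge2$ there are arbitrarily large connected $d$-regular graphs on which the term $\sqrt{n/d}$ is needed (Remark~\ref{sharp}). For a particular graph the shift may be larger than necessary, and for bounded degrees the corollary says no more than the Cauchy--Schwarz inequality. The setting of \cite{Sp} is that of two vertices joined by $N$ edges, where $D=1$.

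We derive Theorem~\ref{main} from a description of the conditional marginals that is valid for all biases. Conditions (\ref{cond}) fix the vector $b$ of in-degrees. For an end $u$ of $e$, let $w_{eu}$ and $P_{eu}$ be the probabilities that $e$ points to $u$ before and after the conditioning. Call $e$ \emph{frozen} if $P_{eu}\in\{0,1\}$. The conditional law does not change if $w$ is replaced by
\begin{equation}\label{defq}
 q_{eu}=\frac{\rho_uw_{eu}}{\rho_uw_{eu}+\rho_vw_{ev}},\qquad e=uv,
\end{equation}
for some numbers $\rho_u>0$. It turns out that for a suitable $\rho$ the conditioning moves the marginals by at most a fractional spanning tree, and that this fractional tree is explicit up to mass $CD$.

\begin{theorem}\label{tree}
Let $G$ be connected and have no frozen edges. There are $\rho_u>0$ and $\ell_e\ge0$ such that, with $q$ given by (\ref{defq}),
\begin{itemize}
\item[(i)] $P_{eu}\le(1+\ell_e)q_{eu}$ for both ends $u$ of every edge $e$, and hence $|P_{eu}-q_{eu}|\le\ell_e$;
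\item[(ii)] $\sum_{e\subset U}\ell_e\le|U|-1$ for every non-empty $U\subset V$, with equality for $U=V$;
\item[(iii)] $\sum_e|\ell_e-\alpha_e|\le CD$, where for $e=uv$
$$
 \alpha_e=\Var_S(\eps_e)\Big(\frac1{\mu+\sigma_u^2}+\frac1{\mu+\sigma_v^2}\Big).
$$
\end{itemize}
\end{theorem}

For two vertices, the comparison of $P$ with $q$ goes back to H\'ajek's work on rejective sampling \cite{Ha}. In general, $\ell_e$ plays the role of conductance times effective resistance. Part (ii) is an exact counterpart of Foster's theorem \cite{Fo}. The proof of (iii) is modelled on the lower bound for effective resistances due to Coppersmith, Feige and Shearer \cite{CFS}. To carry these ideas over to conditioned signs we use the stability of the generating polynomial of the in-degrees, a known tool for counting orientations (see \cite{CS}).

Theorem~\ref{tree} is proved in Section~\ref{stree} and Theorem~\ref{main} in Section~\ref{smain}. In Section~\ref{sent} we show that $D$ and the means $\EE_S\eps_e$ can be estimated from a convex optimization problem, and we apply this to random matrices. The following question remains open, and we return to it in the last section.

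\begin{prob}\label{probl}
Does Theorem~\ref{main} hold under the conditions $\sum_{e\ni u}\eps_e=m_u$, $u\in V$, when $G$ is not bipartite?
\end{prob}

\section{Proof of Theorem~\ref{tree}}\label{stree}

A polynomial is \emph{stable} if it does not vanish when all variables lie in the open upper half-plane. We use three standard facts \cite{COSW,Wa}.
\begin{itemize}
\item Differentiating a stable polynomial, or substituting a real number for a variable, gives a stable polynomial or zero.
\item If $R$ is stable, then $\im(\partial_yR/R)\le0$ when all variables lie in the open upper half-plane.
\item A stable quadratic form with non-negative coefficients has exactly one positive eigenvalue.
\end{itemize}

In Lemmas~\ref{quad} and~\ref{reg}, $\Pi=\sum_\beta N(\beta)t^\beta$ is an arbitrary product of non-zero linear forms with non-negative coefficients in variables $t_u$. Such a product is stable. An integer vector $\beta$ is \emph{feasible} if $N(\beta)>0$. We write $\beta+u$ for $\beta$ plus the $u$-th unit vector, and call the passage from $\beta$ to $\beta+y-z$ a \emph{move}.

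\begin{lemma}\label{quad}
Fix an integer vector $\gamma$ and put $Q_{xy}=N(\gamma+x+y)$. Then
\begin{equation}\label{ray}
 Q_{uu}Q_{xy}\le Q_{ux}Q_{uy}\qquad\text{for all }u,x,y.
\end{equation}
If $Q_{xy}>0$ for all $x,y$ in a set $T$, then there are vectors $\zeta_x$, $x\in T$, in a Euclidean space such that
\begin{equation}\label{gram}
 \langle\zeta_u-\zeta_x,\zeta_y-\zeta_z\rangle=\log\frac{Q_{xy}}{Q_{uy}}-\log\frac{Q_{xz}}{Q_{uz}}\qquad\text{for all }u,x,y,z\in T.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $Q\ne0$ and, multiplying $\Pi$ by a monomial, that $\gamma\ge0$. The Hessian of the stable quadratic form $\partial^\gamma\Pi$ has entries $\gamma!\,(\gamma_x+1)(\gamma_y+1+{\bf 1}_{x=y})Q_{xy}$. It is congruent to the sum of $Q$ and a non-negative diagonal matrix. Hence $Q$ has at most one positive eigenvalue, which gives (\ref{ray}) for $x=y$.

The only other non-trivial case of (\ref{ray}) is that of distinct $u,x,y$ with $Q_{uu}>0$. Differentiate $\Pi$ exactly $\gamma_z$ times in $t_z$ for each $z\ne u$. Then set $t_u=1$, and $t_z=0$ for $z\ne u,x,y$. This gives a stable polynomial $R(t_x,t_y)$. The real rational function $(\partial_yR/R)(\cdot,0)$ has non-positive imaginary part in the upper half-plane, so its derivative at $0$ is non-positive. Thus $R\,\partial_x\partial_yR\le\partial_xR\,\partial_yR$ at the origin. After cancelling factorials, this is (\ref{ray}).

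The last assertion is a known property of positive matrices with one positive eigenvalue (see \cite{BR}). Fix $o\in T$ and let $K_{xy}=1-Q_{oo}Q_{xy}/(Q_{ox}Q_{oy})\in[0,1)$. The Schur complement of $Q_{oo}$ is negative semidefinite, so $K$ is positive semidefinite. By the Schur product theorem, so is the matrix with entries $-\log(1-K_{xy})=\sum_{j\ge1}K_{xy}^j/j$. Vectors with this Gram matrix satisfy (\ref{gram}).
\end{proof}

In our model, the probability $N(\beta)$ that the vector of in-degrees equals $\beta$ is the coefficient of $t^\beta$ in
\begin{equation}\label{poly}
 \Pi=\prod_{e=uv}(w_{eu}t_u+w_{ev}t_v).
\end{equation}
Let $N_e$ denote the coefficients of this product with the factor of $e$ omitted. Given a feasible vector $\beta$ of in-degrees, $e$ points to $u$ with probability
\begin{equation}\label{marg}
 P_{eu}(\beta)=w_{eu}N_e(\beta-u)/N(\beta).
\end{equation}
In particular $P_{eu}=P_{eu}(b)$. If $e=uv$ and both $\beta+u$ and $\beta+y$ are feasible, then
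\begin{equation}\label{mono}
 P_{eu}(\beta+y)\le P_{eu}(\beta+u).
\end{equation}
Indeed, (\ref{mono}) is equivalent to $P_{eu}(\beta+y)P_{ev}(\beta+u)\le P_{eu}(\beta+u)P_{ev}(\beta+y)$. By (\ref{marg}), this is the inequality $Q_{vy}Q_{uu}\le Q_{uv}Q_{uy}$ for $N_e$ and $\gamma=\beta-u-v$.

When $\beta+u$ and $\beta+v$ are feasible, define
$$
 \ell_e(\beta)=P_{eu}(\beta+u)+P_{ev}(\beta+v)-1 .
$$
By (\ref{mono}), $\ell_e(\beta)\ge0$. In view of (\ref{marg}), this implies $N_e(\beta)>0$.

\medskip
\noindent{\bf Proof of parts (i) and (ii).}
Every orientation with in-degrees $b$ is strongly connected. Otherwise all edges of some cut would point the same way, and counting in-degrees on one side would show that they are frozen. Fix a vertex $o$ and put $\beta=b-o$. Reversing a directed path from $u$ to $o$ shows that $\beta+u$ is feasible for every $u$. Set
$$
 \rho_u=1/N(\beta+u),\qquad \ell_e=\ell_e(\beta).
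$$
For $e=uv$, the numbers $P_{eu}(\beta+u)=\rho_uw_{eu}N_e(\beta)$ and $P_{ev}(\beta+v)=\rho_vw_{ev}N_e(\beta)$ add up to $1+\ell_e$. Hence $P_{eu}(\beta+u)=(1+\ell_e)q_{eu}$, and (i) follows from (\ref{mono}) with $y=o$.

For (ii), fix $y\in U$ and put $J_{eu}=P_{eu}(\beta+u)-P_{eu}(\beta+y)\ge0$. Then $\ell_e=J_{eu}+J_{ev}$. Also $\sum_{e\ni u}J_{eu}={\bf 1}_{u\ne y}$, because this sum is the difference of the two prescribed in-degrees of $u$. Summing over $u\in U$ gives (ii).
\qed
\medskip

Part (iii) requires a substitute for effective resistance. We begin with polynomials in one variable.

\begin{lemma}\label{one}
Let $f(t)=\sum_j n_jt^j$ have non-negative coefficients and only real zeros, and let $n_k>0$. Put $\kappa=1-n_{k-1}n_{k+1}/n_k^2$ and $L_f(\tau)=\log f(e^\tau)$. Then $\kappa>0$, there is $\tau_0\in\R$ with $|L_f'(\tau_0)-k|\le1$, and
$$
 |1/\kappa-L_f''(\tau)|\le3+|L_f'(\tau)-k|\qquad\text{for all }\tau\in\R.
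$$
\end{lemma}

\begin{proof}
Dividing by a monomial and shifting $k$, we may assume that $f$ is the generating function of a sum of $r\ge0$ independent non-degenerate Bernoulli variables. Let $\xi,\xi'\in\{0,1\}^r$ be independent copies of the vector of these variables conditioned to have sum $k$. Put
$$
 \pi_i=\EE\xi_i,\qquad Y=\sum_i\xi_i(1-\xi_i'),\qquad W=\EE Y=\sum_i\pi_i(1-\pi_i).
$$
Expand $n_k^2$ and $n_{k-1}n_{k+1}$ as sums over pairs of $0/1$ vectors, and group the pairs by their vector sum. If the two vectors differ in $2j$ places, the corresponding groups have $\binom{2j}{j}$ and $\binom{2j}{j+1}=\frac{j}{j+1}\binom{2j}j$ terms, all of the same weight. Therefore $\kappa=\EE\frac1{1+Y}$, and $\kappa\ge1/(1+W)$ by Jensen's inequality.

Independent Bernoulli variables conditioned on their sum are negatively associated \cite{JP}. In particular $\EE\prod_i\varphi_i(\xi_i)\le\prod_i\EE\varphi_i(\xi_i)$ if the $\varphi_i\ge0$ are all increasing or all decreasing. Applying this first to $\xi$ and then to $\xi'$ gives $\EE t^Y\le e^{-(1-t)W}$ for $0<t\le1$. Integrating over $t$ we get $\kappa W\le1$. Thus $W\le1/\kappa\le W+1$.

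Let $q_i(\tau)$ be the success probabilities of the independent variables after their odds are multiplied by $e^\tau$. Then $L_f'=\sum_iq_i$ and $L_f''=\sum_iq_i(1-q_i)$. There is $\tau_0$ with $\sum_i|q_i(\tau_0)-\pi_i|\le1$. For $0<k<r$ this follows from parts (i) and (ii) for two vertices, and for $k\in\{0,r\}$ it follows by letting $\tau_0\to\mp\infty$. In particular $|L_f'(\tau_0)-k|\le1$. Since all the $q_i$ are increasing,
$$
 |L_f''(\tau)-W|\le\sum_i|q_i(\tau)-\pi_i|\le|L_f'(\tau)-L_f'(\tau_0)|+1\le|L_f'(\tau)-k|+2 .
$$
The lemma follows.
\end{proof}

For a feasible $\beta$ and $u\ne v$, put
$$
 r_{uv}(\beta)=\frac{N(\beta-u+v)}{N(\beta)},\qquad \kappa_{uv}(\beta)=1-r_{uv}(\beta)\,r_{vu}(\beta).
$$
Let $f_\beta(t_u)$ be the coefficient of $\prod_{x\ne u,v}t_x^{\beta_x}$ in $\Pi$, evaluated at $t_v=1$. It is stable, so its zeros are real and non-positive. The number $\kappa_{uv}(\beta)$ is the $\kappa$ of Lemma~\ref{one} for $f_\beta$ and $k=\beta_u$. Hence $0<\kappa_{uv}(\beta)\le1$. Note that $\kappa_{uv}(\beta)<1$ exactly when both $\beta-u+v$ and $\beta+u-v$ are feasible. This is our substitute for the effective resistance between $u$ and $v$.

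\begin{lemma}\label{reg}
If $\beta$ and $\beta'=\beta+y-z$ are feasible, then for all $u\ne v$,
\begin{equation}\label{reg1}
 \Big|\frac1{\kappa_{uv}(\beta')}-\frac1{\kappa_{uv}(\beta)}\Big|\le C .
\end{equation}
If in addition $\kappa_{uv}(\beta)\le c$, then
\begin{equation}\label{reg2}
 r_{uv}(\beta')=r_{uv}(\beta)\big(1+O(\kappa_{uv}(\beta))\big).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that all coefficients appearing in this proof are positive. To see this, multiply $\Pi$ by $\prod_x(t_x+\eta\sum_{x'}t_{x'})^4$, add $4$ to each coordinate of $\beta$ and $\beta'$, and let $\eta\downarrow0$ at the end.

Passing through $\beta+y-v$ and using symmetry, it is enough to prove (\ref{reg1}) for $z=v\ne y$. If $y=u$, then $f_{\beta'}=f_\beta$, and we apply Lemma~\ref{one} to $k=\beta_u$ and $k+1$ at the same point $\tau_0$.

Let $y\ne u$. Then $(\beta_y+1)f_{\beta'}/f_\beta=(\partial_yR/R)|_{t_y=0}$ for a stable polynomial $R(t_u,t_y)$. So $f_{\beta'}/f_\beta$ has non-positive imaginary part in the upper half-plane. Consequently $H=L_{f_{\beta'}}-L_{f_\beta}$ extends analytically to the strip $|\im\tau|<\pi$, and $|\im H|\le\pi$ there. The interior estimates for bounded harmonic functions give $|H'|,|H''|\le C$ on $\R$. Now apply Lemma~\ref{one} to both polynomials with $k=\beta_u$, at the point $\tau_0$ of $f_\beta$. This proves (\ref{reg1}).

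For (\ref{reg2}), use Lemma~\ref{quad} with $\gamma=\beta-u-z$. By (\ref{ray}), both $r_{uv}(\beta)=Q_{vz}/Q_{uz}$ and $r_{uv}(\beta')=Q_{vy}/Q_{uy}$ lie between $Q_{vv}/Q_{uv}$ and $Q_{uv}/Q_{uu}$. The ratio of these endpoints is $1-\kappa_{uv}(\beta+v-z)$. By (\ref{reg1}) it is at least $1-2\kappa_{uv}(\beta)$ if $c$ is small enough.
\end{proof}

\begin{remark}\label{del}
For the polynomial (\ref{poly}), deleting an edge is also a move. Add a new variable $t_*$ to the linear form of $e$. The coefficient at $\beta$ is still $N(\beta)$, and the coefficient at $\beta+*-z$ is $N_e(\beta-z)$. Write $r^e,\kappa^e$ for the quantities $r,\kappa$ formed from $N_e$. If $N(\beta)>0$ and $N_e(\beta-z)>0$, then (\ref{reg1}) and (\ref{reg2}) hold with $\kappa^e_{uv}(\beta-z)$ and $r^e_{uv}(\beta-z)$ in place of $\kappa_{uv}(\beta')$ and $r_{uv}(\beta')$.
\end{remark}

\noindent{\bf Proof of part (iii).}
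For $e=uv$ put $\kappa_e=\kappa_{uv}(b)$ and
\begin{equation}\label{notation}
 \omega_e=P_{eu}P_{ev},\qquad \nu=\frac\mu4,\qquad s_u=\nu+\sum_{f\ni u}\omega_f,\qquad \theta_e=\frac1{s_u}+\frac1{s_v}.
\end{equation}
Since $\Var_S(\eps_e)=4\omega_e$, we have
\begin{equation}\label{sums}
 D=\sum_u\frac\nu{s_u},\qquad \alpha_e=\omega_e\theta_e,\qquad \sum_e\alpha_e=n-D,\qquad \sum_e\omega_e\theta_e^2\le\frac{2D}\nu\le8D .
\end{equation}
Formula (\ref{marg}) and the identity $x+y-1=xy-(1-x)(1-y)$ give
\begin{equation}\label{lk}
 \ell_e(\beta)=P_{eu}(\beta+u)\,P_{ev}(\beta+v)\,\kappa^e_{uv}(\beta).
\end{equation}
Take $\beta=b-o$. By (\ref{mono}) and Remark~\ref{del}, every edge satisfies
\begin{equation}\label{low}
 \ell_e\ge\frac{\omega_e\kappa_e}{1+C\kappa_e}\ge c\,\omega_e\kappa_e .
\end{equation}
We shall show that $\kappa_e$ cannot be much smaller than $\theta_e$. Since $\sum_e\ell_e$ and $\sum_e\alpha_e$ differ by less than $D$, this one-sided bound will be enough.

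Let $0<\delta\le\delta_0$, where $\delta_0<1$ is a small absolute constant. No constant below depends on $\delta$. Call an edge $f$ \emph{good} if $\kappa_f\le\delta$, and \emph{bad} otherwise. Call a move from $\beta$ to $\beta+y-z$ good if $y$ and $z$ are joined by a good edge. Put
$$
 \eta_f=\begin{cases}\omega_f\kappa_f^2,&f\text{ good},\\ \delta\omega_f,&f\text{ bad},\end{cases}
 \qquad\qquad \eta(u)=\sum_{f\ni u}\eta_f .
$$

\emph{Step 1: an approximate Ohm's law.}
Consider a chain of at most three good moves starting at $b$. By (\ref{reg1}) and induction, every $\beta$ in the chain is feasible and satisfies $\kappa_{yz}(\beta)\le2\delta$ for all good edges $yz$. For any edge $f$ and either end $u$, (\ref{marg}) and Remark~\ref{del} show that each move in the chain satisfies
$$
 \frac{P_{fu}(\beta+y-z)}{P_{fu}(\beta)}=\frac{r^f_{zy}(\beta-u)}{r_{zy}(\beta)}=1+O(\delta).
$$
In particular, all these probabilities stay positive. Using the less likely end of $f$, we obtain for both ends
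\begin{equation}\label{crude}
 P_{fu}(\beta+y-z)-P_{fu}(\beta)=O(\delta\omega_f).
\end{equation}

Now let $f=ux$ be good. By (\ref{reg1}) and Remark~\ref{del}, $\kappa^f_{ux}(\beta-u)=\kappa_f(1+O(\kappa_f))$ along the chain. The odds $P_{fx}(\beta)/P_{fu}(\beta)$ equal $(w_{fx}/w_{fu})\,r^f_{xu}(\beta-u)$. By (\ref{reg2}) for $N_f$, each move changes them by a factor $1+O(\kappa_f)$. Hence, along the chain,
\begin{equation}\label{fine}
 P_{fu}(\beta)=P_{fu}\,(1+O(\kappa_f)),\qquad P_{fx}(\beta)=P_{fx}\,(1+O(\kappa_f)).
\end{equation}
Suppose that $\beta$ is within two good moves of $b$, so that (\ref{fine}) also applies to $\beta-u+x$. By (\ref{lk}),
$$
 \frac{P_{fx}(\beta-u+x)}{P_{fx}(\beta)}=1+\frac{\ell_f(\beta-u)}{P_{fx}(\beta)}=1+P_{fu}\kappa_f+O(\kappa_f^2).
$$
On the other hand, (\ref{marg}) gives
$$
 r_{ux}(\beta)=\frac{w_{fx}}{w_{fu}}\cdot\frac{P_{fu}(\beta)}{P_{fx}(\beta-u+x)} .
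$$
Take logarithms, and expand $\log(P_{fu}(\beta)/P_{fx}(\beta))$ to first order using (\ref{fine}). We obtain
\begin{equation}\label{ohm}
 P_{fu}(\beta)=\omega_f\log r_{ux}(\beta)+h_{fu}+O(\eta_f),
\end{equation}
where $h_{fu}$ does not depend on $\beta$.

\smallskip
\emph{Step 2: a lower bound for $\kappa_e$.}
Fix a good edge $e=uv$. Let $T$ consist of all vertices joined to $u$ or $v$ by a good edge, so that $u,v\in T$. Put $\gamma=b-u-v$. For $x,y\in T$, the vector $\gamma+x+y$ is within three good moves of $b$, and $\gamma+u+y$ and $\gamma+v+y$ are within two. Let $\zeta_x$, $x\in T$, be the vectors given by Lemma~\ref{quad}. By (\ref{gram}),
$$
 |\zeta_u-\zeta_v|^2=-\log(1-\kappa_e)\le\kappa_e+\kappa_e^2 .
$$
Define $\psi_u=\sum\omega_f(\zeta_u-\zeta_x)$, where the sum is over the good edges $f=ux$ at $u$. Define $\psi_v$ in the same way.

Let $y,z\in T$ be joined by a good edge. Comparing the in-degrees of $u$ gives
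$$
 \sum_{f\ni u}\big(P_{fu}(\gamma+u+y)-P_{fu}(\gamma+u+z)\big)={\bf 1}_{y=u}-{\bf 1}_{z=u}.
$$
By (\ref{crude}), a bad edge $f$ contributes $O(\eta_f)$ to this sum. By (\ref{ohm}) and (\ref{gram}), a good edge $f=ux$ contributes $\omega_f\langle\zeta_u-\zeta_x,\zeta_y-\zeta_z\rangle+O(\eta_f)$. Therefore
$$
 \langle\psi_u,\zeta_y-\zeta_z\rangle={\bf 1}_{y=u}-{\bf 1}_{z=u}+O(\eta(u)).
$$
The sum of $\omega_f$ over the edges joining $u$ and $v$ is at most $\nu$. It follows that
\begin{gather*}
 \langle\psi_u,\zeta_u-\zeta_v\rangle\ge1-C\eta(u),\qquad |\psi_u|^2\le s_u(1+C\eta(u)),\\
 \langle\psi_u,\psi_v\rangle\ge-\nu-Cs_v\,\eta(u).
\end{gather*}
The same holds with $u$ and $v$ exchanged. For $\psi=\psi_u/s_u-\psi_v/s_v$ we get
$$
 |\zeta_u-\zeta_v|^2\ge2\langle\psi,\zeta_u-\zeta_v\rangle-|\psi|^2\ge\theta_e-\nu\theta_e^2-C\Big(\frac{\eta(u)}{s_u}+\frac{\eta(v)}{s_v}\Big).
$$
Together with (\ref{low}), this shows that every good edge satisfies
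\begin{equation}\label{good}
 (\alpha_e-\ell_e)_+\le\nu\omega_e\theta_e^2+C\eta_e+C\omega_e\Big(\frac{\eta(u)}{s_u}+\frac{\eta(v)}{s_v}\Big).
\end{equation}
For a bad edge, (\ref{low}) gives directly
\begin{equation}\label{bad}
 (\alpha_e-\ell_e)_+\le\omega_e(\theta_e-c\delta)_+\le C\omega_e\theta_e^2/\delta .
\end{equation}

\emph{Step 3: summation.}
Let $X_e=(\ell_e-\alpha_e)_+$ and $X=\sum_eX_e$. By (ii) and (\ref{sums}), $\sum_e(\ell_e-\alpha_e)=D-1$. Summing (\ref{good}) and (\ref{bad}) we obtain
$$
 X\le D+\sum_e(\alpha_e-\ell_e)_+\le\frac{CD}\delta+C\sum_e\eta_e .
$$
If $\ell_e\le2\alpha_e$, then $\kappa_e\le C\theta_e$ by (\ref{low}), so $\eta_e\le\omega_e\kappa_e^2/\delta\le C\omega_e\theta_e^2/\delta$. If $\ell_e>2\alpha_e$, then $\omega_e\kappa_e\le CX_e$ by (\ref{low}). Hence
$$
 X\le\frac{CD}\delta+C\sum_eX_e\Big(\delta+\frac\delta{\kappa_e}{\bf 1}_{\delta<\kappa_e}\Big).
$$
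The numbers $X_e$ do not depend on $\delta$. Add these inequalities for $\delta=2^{-j}\delta_0$, $j=1,\dots,J$. For each $e$ the brackets add up to at most $3$, so $JX\le C2^JD+CX$. Taking for $J$ a large absolute constant gives $X\le CD$. Finally, $\sum_e|\ell_e-\alpha_e|=2X-(D-1)\le CD$.
\qed

\section{Proof of Theorem~\ref{main}}\label{smain}

Deleting the frozen edges, and adjusting the $m_u$, changes neither $F$ nor $D$. So we assume that there are none. Theorem~\ref{tree} can then be applied to each connected component, and its parts (i) and (iii) hold for the whole graph. We write $P_e,q_e,w_e$ for $P_{eu},q_{eu},w_{eu}$, where $u$ is the head of $e$ in the reference direction, and $\logit x=\log\frac x{1-x}$.

Any vector $P\in(0,1)^E$ defines numbers $\omega_e=P_e(1-P_e)$, $s_u$, $\alpha_e$ and $D$ by (\ref{notation}) and (\ref{sums}). For a second vector $P'$ we mark these numbers with primes, and put
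\begin{gather*}
 \Delta_e=P_e'-P_e,\qquad M_e=\frac{P_e+P_e'}2,\qquad \bar\omega_e=M_e(1-M_e),\\
 Z=\sum_e\frac{\Delta_e^2}{\bar\omega_e},\qquad y_e=\min\Big(1,\frac{|\Delta_e|}{\bar\omega_e}\Big).
\end{gather*}
The function $x(1-x)$ is concave and $1$-Lipschitz on $[0,1]$, so
\begin{equation}\label{omega}
 \omega_e+\omega_e'\le2\bar\omega_e,\qquad|\omega_e'-\omega_e|\le|\Delta_e|,\qquad\bar\omega_e\le\omega_e+|\Delta_e|/2 .
\end{equation}

\begin{lemma}\label{vertex}
For all $P,P'\in(0,1)^E$,
$$
 D'+\sum_e(\alpha_e+\alpha_e')y_e\le C\big(D+\sqrt{DZ}\big).
$$
\end{lemma}

\begin{proof}
The left side is at most $\sum_u(I_u+I_u')$, where
$$
 I_u=\frac{\nu+\sum_{e\ni u}\omega_ey_e}{s_u}\le1,\qquad I_u'=\frac{\nu+\sum_{e\ni u}\omega_e'y_e}{s_u'}\le1 .
$$
Put $\tau_u=\sum_{e\ni u}|\Delta_e|$ and $Z_u=\sum_{e\ni u}\Delta_e^2/\bar\omega_e$. By (\ref{omega}), both numerators are at most $\nu+2\tau_u$, and $|s_u'-s_u|\le\tau_u$. By the Cauchy--Schwarz inequality, $\tau_u^2\le Z_u(s_u+\tau_u)$. If $\tau_u\le s_u/2$, these bounds give
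$$
 I_u+I_u'\le 3\nu/s_u+C\sqrt{Z_u/s_u}.
$$
If $\tau_u>s_u/2$, then $Z_u\ge s_u/6$, and the same estimate holds because $I_u+I_u'\le2$. Now sum over $u$, using the Cauchy--Schwarz inequality, $\sum_uZ_u=2Z$ and $\sum_u1/s_u\le4D$.
\end{proof}

Let $\Lambda(\lambda)=\log\EE_Se^{\lambda F}$ for $\lambda\ge0$. Reweighting $\PP_S$ by $e^{\lambda F}$ gives a model of the same kind, with $\logit w_e'=\logit w_e+2\lambda a_e$. Let $P$ and $P'$ be the marginals of the original and the reweighted model. Let $q,\ell$ and $q',\ell'$ be given by Theorem~\ref{tree}. Put
$$
 A=\lambda\Lambda'(\lambda)=2\lambda\sum_ea_e\Delta_e\ge0,\qquad g_e=\logit q_e'-\logit q_e .
$$
By (\ref{defq}), $g_e-2\lambda a_e=\phi(\text{head of }e)-\phi(\text{tail of }e)$ for some function $\phi$ on $V$. Both models have the same in-degrees, so the terms with $\phi$ cancel in the sum $\sum_eg_e\Delta_e$. Thus
\begin{equation}\label{pair}
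 A=\sum_eg_e\Delta_e .
\end{equation}

We claim that for every edge
\begin{equation}\label{edge}
 g_e\Delta_e\ge\Delta_e^2/\bar\omega_e-8(\ell_e+\ell_e')y_e .
\end{equation}
By symmetry we may assume that $\Delta_e>0$. We drop the index $e$. Part (i) of Theorem~\ref{tree} says that $P\le(1+\ell)q\le P+\ell$, and likewise with primes. Hence
$$
 g\ge\log\frac{P'}{P+\ell}+\log\frac{1-P}{1-P'+\ell'} .
$$
For $0<x<x'$ and $x_0=\max(x,x'/e^2)$ we have
$$
 \log\frac{x'}{x+\ell}\ge\log\frac{x'}{x_0}-\frac\ell{x_0}\ge\frac{2(x'-x)}{x'+x}-\frac{8\ell}{x'} .
$$
Applying this to both terms gives
$$
 g\ge\frac\Delta M+\frac\Delta{1-M}-\frac{8\ell}{P'}-\frac{8\ell'}{1-P}.
$$
Both $P'$ and $1-P$ are at least $\max(\Delta,\bar\omega)$, so (\ref{edge}) follows.

Combining (\ref{pair}), (\ref{edge}), part (iii) of Theorem~\ref{tree} for both models, and Lemma~\ref{vertex}, we get
$$
 Z\le A+C(D+D')+8\sum_e(\alpha_e+\alpha_e')y_e\le A+C\sqrt{DZ}+CD .
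$$
Therefore, for an absolute constant $C_0$,
\begin{equation}\label{key}
 \sqrt Z\le\sqrt A+K,\qquad K=C_0\sqrt D .
\end{equation}

Since $\bar\omega_e\le1/4$, we have $A\le\lambda\|a\|_2\sqrt Z$. So $2\sqrt A\le\lambda\|a\|_2+\sqrt Z$, and (\ref{key}) yields $\sqrt Z\le\lambda\|a\|_2+2K$. It follows that $\Lambda'(\lambda)\le\lambda\|a\|_2^2+2K\|a\|_2$, and hence
$$
 \Lambda(\lambda)\le\tfrac12\lambda^2\|a\|_2^2+2K\lambda\|a\|_2 .
$$
Markov's inequality, applied to $e^{\lambda F}$ and $e^{-\lambda F}$, gives
$$
 \PP_S\big(|F|>(t+2+2K)\|a\|_2\big)\le2e^{-(t+2)^2/2}\le e^{-t^2/2}.
$$
Since $D\ge1$, this is (\ref{hoef}). Integrating the tail,
$$
 \EE_S\big(|F|/\|a\|_2-C\sqrt D\big)_+^p\le2^{p/2}\,\Gamma(p/2+1)\le p^{p/2}
$$
for $p\ge2$, which proves (\ref{mom}).

It remains to prove (\ref{bern}). We may assume that $\Sigma>0$. Put $B=\|a\|_\infty$ and $z_e=|\Delta_e|/\sqrt{\bar\omega_e}$. By (\ref{omega}), $\Delta_e^2\le z_e^2(\omega_e+|\Delta_e|/2)$, so $|\Delta_e|\le z_e\sqrt{\omega_e}+z_e^2/2$. Thus
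$$
 A\le\lambda\Sigma\sqrt Z+\lambda BZ,\qquad 2\sqrt A\le\sqrt Z+\lambda\Sigma+\lambda B\sqrt Z .
$$
For $\lambda B<1/2$, inequality (\ref{key}) now gives $\sqrt Z\le\lambda\Sigma/(1-\lambda B)+4K$. Hence
$$
 \Lambda'(\lambda)\le\Sigma\sqrt Z+BZ\le\frac{\lambda\Sigma^2}{(1-\lambda B)^2}+12K\Sigma+16K^2B,
$$
and therefore
$$
 \Lambda(\lambda)\le\frac{\lambda^2\Sigma^2}{2(1-2\lambda B)}+\lambda\,(12K\Sigma+16K^2B).
$$
Markov's inequality with $\lambda=t/(\Sigma^2+2Bt)$ gives (\ref{bern}).
\qed

\section{Maximum entropy distribution}\label{sent}

Theorem~\ref{main} is stated in terms of the conditional marginals, which are usually hard to compute. Here we replace them by the solution of a convex problem. Assume that no edge is frozen, and let
$$
 H(x\,|\,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.
$$
Let $P^*$ minimize $\sum_eH(x_e\,|\,w_e)$ among all $x\in[0,1]^E$ for which the numbers $2x_e-1$ satisfy the equations (\ref{cond}). For unbiased signs this is the maximum entropy vector of \cite{Ba,BH}. Define $D^*$ by (\ref{defD}), with $4P_e^*(1-P_e^*)$ in place of $\Var_S(\eps_e)$.

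\begin{proposition}\label{ent}
If no edge is frozen, then $cD\le D^*\le CD$ and
$$
 2\sum_e(P_e-P_e^*)^2\le\sum_eH(P_e\,|\,P_e^*)\le\min(n-1,\,CD).
$$
\end{proposition}

\begin{proof}
The first inequality in the display is Pinsker's. Since $P\in(0,1)^E$ is admissible in the minimization, $P^*$ lies in $(0,1)^E$. By Lagrange multipliers, it has the form (\ref{defq}). Let $q,\ell$ be as in Theorem~\ref{tree}, applied to each component. As in (\ref{pair}), $\sum_e(P_e-P^*_e)(\logit P_e^*-\logit q_e)=0$. This means that
$$
 \sum_eH(P_e\,|\,q_e)=\sum_eH(P_e\,|\,P_e^*)+\sum_eH(P_e^*\,|\,q_e),
$$
so it suffices to bound the left side.

By (i), $H(P_e\,|\,q_e)\le\log(1+\ell_e)\le\ell_e$, and (ii) gives the bound $n-1$. Since $\ell_e\le1$, part (i) also gives
$$
 H(P_e\,|\,q_e)\le\frac{(P_e-q_e)^2}{q_e(1-q_e)}\le\frac{4\ell_e^2}{\omega_e}.
$$
Use the second bound when $\ell_e\le2\alpha_e$, and the first otherwise. This yields $H(P_e\,|\,q_e)\le16\,\omega_e\theta_e^2+2|\ell_e-\alpha_e|$. By (\ref{sums}) and (iii), the sum is at most $CD$.

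Finally, let $Z$ be formed from the pair $P,P^*$. For the two Bernoulli laws on an edge, $\Delta_e^2/\bar\omega_e$ is at most four times the squared $\ell_2$ distance between their square roots, and hence at most $4H(P_e\,|\,P_e^*)$. So $Z\le CD$. Lemma~\ref{vertex}, applied in both orders, gives $D^*\le CD$ and $D\le C(D^*+\sqrt{D^*D})$. The latter implies $D\le CD^*$.
\end{proof}

Let $G$ be bipartite, with all edges directed from one class to the other. Then (\ref{cond}) prescribes the row and column sums of a matrix whose free positions are the edges of $G$. Combining (\ref{hoef}) with Proposition~\ref{ent} gives the following.

\begin{corollary}\label{matrix}
Let $Y$ be uniformly distributed on the set of $0/1$ matrices with given row and column sums and with zeros in a given set of positions. Assume that this set of matrices is non-empty and that every other entry takes both values. Let $P^*$ be the maximum entropy matrix, and let
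$$
 D^*=\sum_{L}\Big(1+4\sum_{(i,j)\in L}P_{ij}^*(1-P_{ij}^*)\Big)^{-1},
$$
where $L$ runs over all rows and columns. Then for every real matrix $(a_{ij})$ and $t>0$,
$$
 \PP\bigg(\Big|\sum_{i,j}a_{ij}(Y_{ij}-P_{ij}^*)\Big|>\Big(\frac t2+C\sqrt{D^*}\Big)\Big(\sum_{i,j}a_{ij}^2\Big)^{1/2}\bigg)\le e^{-t^2/2}.
$$
\end{corollary}

\begin{remark}
For $k\times k$ matrices, Theorem~2.4 in \cite{Ba} estimates the sum of $Y$ over a set of positions whose $P^*$-mass is of order $k^2$. The error is $O(k^{3/2}\log k)$, and the probability of failure is exponentially small in $k\log k$. Since $D^*\le2k$, this corresponds to $t$ of order $\sqrt{k\log k}$ in Corollary~\ref{matrix}. The corollary remains effective down to $t$ of order $\sqrt{D^*}$. For instance, suppose that the sum of $P_{ij}^*(1-P_{ij}^*)$ over every row and column is of order $k$. Then $D^*$ is bounded and the typical error is $O(k)$, as for independent entries, whatever the pattern of zeros.
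\end{remark}

\section{Concluding Remarks}

We first show that neither term in (\ref{hoef}) can be improved in general.

\begin{remark}\label{sharp}
Let $d\ge2$ be even and $k\ge2$. Take $k$ disjoint copies of the complete graph $K_{d+1}$. Delete one edge $x_iy_i$ from the $i$-th copy, and add $k$ links, directed from $y_i$ to $x_{i+1}$ with indices modulo $k$. The result is a connected simple $d$-regular graph, and for its uniform Eulerian orientation $D=k$. The net flow into each copy is zero, so all the links carry the same sign. If $a$ is the indicator of the links, then with probability one
$$
 |F|=k=\sqrt D\,\|a\|_2 .
$$
Thus the order $\sqrt D$ in Theorem~\ref{main} and Corollary~\ref{euler} is optimal.

Next, take the uniform Eulerian orientation of two vertices joined by $N=2k$ edges with a common reference direction. Let half of the coefficients be $N^{-1/2}$ and half be $-N^{-1/2}$. Then $D=1$, and $F$ is a normalized hypergeometric variable which converges in law to a standard Gaussian. So the constant $1/2$ in the exponent of (\ref{hoef}) is optimal.
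\end{remark}

Because the shift in (\ref{hoef}) is additive, it affects only the weak variance in the vector-valued inequality.

\begin{corollary}\label{kahane}
In the setting of Theorem~\ref{main}, let $x_e$, $e\in E$, be vectors in a real normed space, and let $\varsigma^2=\sup_{\|x^*\|\le1}\sum_ex^*(x_e)^2$. Let $\gamma_e$ be independent standard Gaussian variables. Then for $p\ge2$,
$$
 \Big(\EE_S\Big\|\sum_e(\eps_e-\EE_S\eps_e)x_e\Big\|^p\Big)^{1/p}\le C\Big(\EE\Big\|\sum_e\gamma_ex_e\Big\|+\sqrt{p+D}\;\varsigma\Big).
$$
\end{corollary}

\begin{proof}
This is the usual chaining argument, started at a high level. Write $F(a)$ for $F$, and put $\mathcal G=\EE\|\sum_e\gamma_ex_e\|$. It suffices to bound $\sup_{a\in T}|F(a)|$ for finite sets $T\subset\{(x^*(x_e))_e:\|x^*\|\le1\}$. By the majorizing measure theorem \cite{Ta}, there are maps $\pi_j:T\to T$, $j\ge0$, taking at most $2^{2^j}$ values and equal to the identity for large $j$, such that $\sum_j2^{j/2}\|a-\pi_ja\|_2\le C\mathcal G$ for all $a\in T$.

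Let $k$ be the least integer with $2^k\ge p+D$, and redefine $\pi_{k-1}=0$. For $j\ge k$ and $t\ge C$, inequality (\ref{hoef}) gives
$$
 \PP_S\big(|F(a)|>t2^{j/2}\|a\|_2\big)\le e^{-t^22^j/8}\qquad\text{for all }a\in\R^E.
$$
Apply this to the at most $2^{2^{j+1}}$ vectors $\pi_ja-\pi_{j-1}a$, for every $j\ge k$. With probability at least $1-e^{-t^22^k/16}$,
$$
 \sup_{a\in T}|F(a)|\le t\sup_{a\in T}\sum_{j\ge k}2^{j/2}\|\pi_ja-\pi_{j-1}a\|_2\le Ct\,(2^{k/2}\varsigma+\mathcal G).
$$
Since $p\le2^k\le2(p+D)$, integration in $t$ completes the proof.
\end{proof}

\begin{remark}
Let $G$ be a simple $d$-regular graph, with $d\ge2$ even. Consider the skew-symmetric adjacency matrix of its uniformly random Eulerian orientation, in the operator norm. Here $\varsigma\le2$, and the Gaussian average is at most $C(\sqrt d+\sqrt{\log n})$ by \cite{BvH}. So the expected norm is at most $C(\sqrt d+\sqrt{n/d})$. For $d\ge\sqrt n$ this has the smallest possible order $\sqrt d$, for every such graph.
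\end{remark}

\begin{remark}
Problem~\ref{probl} concerns random spanning subgraphs with prescribed degrees. For a bipartite graph its conditions are a special case of (\ref{cond}). In general, the generating polynomial of the degrees is a product of factors $1-w_e+w_et_ut_v$. These are not stable, so the proofs of Lemma~\ref{quad} and of the monotonicity (\ref{mono}) do not apply. We do not know what should take the place of the fractional spanning tree in that case.
\end{remark}

\end{document}
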